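# Manifolds with Faint Corners and the Limits of Their Detection from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how faint a corner can be and still be detected from $n$ random samples. We consider $d$-dimensional domains, $d\ge3$, that lie under a graph over a flat torus and carry an unknown $C^\beta$ density bounded below. We test a $C^\beta$ boundary against two $C^\beta$ faces meeting along an unknown closed $C^\alpha$ edge, itself a graph. Here $\beta\ge2$ and $\alpha\ge\max(\beta,d-1)$ are integers, and all norms have a known bound. The smallest detectable angle has exact order $n^{-\kappa}$, where

$$\kappa=\frac{(\beta-1)(2\beta+d-1)}{(\beta+d-1)\big(2\beta+1+(d-2)/\alpha\big)}.$$

For three-dimensional solids with $C^2$ faces and edges this is $n^{-3/11}$. In the same setting, thresholding the Gaussian graph Laplacian at a single point can miss angles of order $o(n^{-1/5})$, even if that point lies on the edge. The lower bound limits every method of estimating the index of a manifold with corners.

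## 1. From the Graph Laplacian to Corner Detection

Let $X_1,\dots,X_n$ be independent samples with density $p$ on a $d$-dimensional manifold with kinks. The **Gaussian graph Laplacian** is

$$L_{n,t}f(z):=\frac1{n\,t^{d/2+1}}\sum_{i=1}^n e^{-\operatorname{dist}(z,X_i)^2/t}\big(f(z)-f(X_i)\big).$$

Pal and Tewodrose (2025a,b) show that, for suitable bandwidths, the score $\sqrt t\,L_{n,t}f(z)$ converges to a constant multiple of $p(z)\,df(\mathbf v(z))$. The *generalized normal* $\mathbf v(z)$ is the integral of the inward unit directions at $z$. They propose to use such asymptotics to estimate the **index** of a manifold with corners, that is, the largest $k$ for which some point has the local model $[0,\infty)^k\times\mathbb R^{d-k}$.

On a face with inward normal $N$, the divergence theorem gives $\mathbf v=|\mathbb B^{d-1}|N$. On an edge between two faces it gives $\mathbf v=\frac12|\mathbb B^{d-1}|(N_++N_-)$. Every fixed edge therefore leaves a trace in the limit, but the trace fades as the faces become tangent. We ask how small the angle between $N_+$ and $N_-$ can be before no procedure can see it.

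## 2. From Smooth Boundaries to Faint Edges

Fix integers $d\ge3$, $\beta\ge2$, $\alpha\ge\max(\beta,d-1)$ and $H\ge4$, and put

$$m:=d-1,\qquad q:=d-2,\qquad \tau:=q/\alpha<1.$$

Let $\mathbb T=\mathbb R/\mathbb Z$. Points of $\mathbb T^m\times\mathbb R$ are written $z=(x,y)$, with $x=(u,w)\in\mathbb T\times\mathbb T^q$. The $C^k$ norm is the largest supremum of a partial derivative of order at most $k$.

A **model** is a pair $(h,p)$. The continuous function $h:\mathbb T^m\to[1/2,H]$ defines

$$M_h:=\{(x,y):0\le y\le h(x)\}.$$

The function $p$ on $\mathbb T^m\times\mathbb R$ satisfies $p\ge1/H$, $\|p\|_{C^\beta}\le H$ and $\int_{M_h}p=1$. The samples have density $p\mathbf 1_{M_h}$.

**Smooth boundaries:** The class $\mathcal S$ consists of the models with $\|h\|_{C^\beta}\le H$. They have index one.

**Edges:** Let $\Psi$ be the set of $\psi:\mathbb T^q\to\mathbb R$ with $\|\psi\|_{C^\alpha}\le H$. A model belongs to $\mathcal K(\theta)$ if there are $\psi\in\Psi$ and functions $h_\pm$ on $\mathbb T^m$, with $\|h_\pm\|_{C^\beta}\le H$, such that

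$$h=h_\pm\quad\text{on }\{0\le\pm(u-\psi(w))\le1/4\},$$

and such that the jump

$$\Theta(w):=(\partial_uh_+-\partial_uh_-)(\psi(w),w)$$

satisfies $|\Theta|\ge\theta$ everywhere. The angle between the normals of the two faces is comparable to $|\Theta|$, with constants depending on $d$ and $H$. The edge may be convex or re-entrant.

The **detection risk** is the infimum, over all possibly randomized tests $\varphi$ of $X_1,\dots,X_n$,

$$\mathcal R_n(\theta):=\inf_\varphi\Big[\sup_{\mathcal S}\mathbb P(\varphi=1)+\sup_{\mathcal K(\theta)}\mathbb P(\varphi=0)\Big].$$

Unless stated otherwise, positive constants $c,C$ depend only on $d,\alpha,\beta,H$, and $n$ is large.

## 3. Main Results

Under the assumptions of Section 2, set

$$\theta_n:=n^{-\kappa},\qquad \kappa:=\frac{\beta-1}{\beta+d-1}\cdot\frac{2\beta+d-1}{2\beta+1+\tau}.$$

**Theorem 3.1 (Lower bound for every procedure).** *There is $c>0$ such that $\mathcal R_n(c\theta_n)\to1$. This remains true if both classes are restricted to uniform densities on $C^\infty$ manifolds with corners, of index one and two respectively.*

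**Theorem 3.2 (The lower bound is attained).** *There is $C$ such that $\mathcal R_n(C\theta_n)\to0$.*

**Theorem 3.3 (Lower bound for the graph Laplacian at a point).** *Let $\operatorname{dist}$ be the flat distance of $\mathbb T^m\times\mathbb R$, and let*

$$0<\vartheta_n=o\big(n^{-(\beta-1)/(2\beta+d-2)}\big).$$

*There are models $\mathbb P_0\in\mathcal S$ and $\mathbb P_1\in\mathcal K(\vartheta_n)$ with uniform densities, and a fixed point $z_0$ on the boundary of the first and on the edge of the second, with the following property. For every fixed smooth $f$ with $df(z_0)\ne0$, and every $t_n\to0$ with $nt_n^{d/2}\to\infty$,*

$$\sup_{a\in\mathbb R}\big|\mathbb P_0(L_{n,t_n}f(z_0)\le a)-\mathbb P_1(L_{n,t_n}f(z_0)\le a)\big|\to0.$$

The bandwidth condition in Theorem 3.3 is implied by the one in Pal and Tewodrose's convergence theorems. Since

$$\kappa>\frac{\beta-1}{\beta+d-1}>\frac{\beta-1}{2\beta+d-2},$$

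the pointwise score misses the optimal threshold by a power of $n$. The middle exponent is the usual one for estimating the normal of a $C^\beta$ boundary, so edges can be detected below that accuracy too. Moreover, $\kappa>(\beta-1)/(2\beta+2)$ in every dimension, under our assumption that the edge has at least $d-1$ bounded derivatives.

## 4. Proofs of the Detection Bounds

In this section distances on tori are sup-distances. Both proofs use $\ell=1/J$, with $J$ an integer of order $n^{1/(\beta+m)}$, and the scale $r$ defined by

$$r^{2\beta+1+\tau}=\ell^{2\beta+m}.\tag{1}$$

Then $r^{\beta-1}\asymp\theta_n$. Since $1<\frac{2\beta+m}{2\beta+1+\tau}<\alpha$, both $r/\ell$ and $\ell^\alpha/r$ are $O(n^{-c})$.

The boundary can be resolved at scale $\ell$, while an edge of angle $r^{\beta-1}$ can be rounded off inside the much thinner strip

$$S_\psi:=\{x:|u-\psi(w)|\le r\}.$$

Equation (1) balances the squared signal-to-noise ratio $r^{2\beta+1}/\ell^{2\beta+m}$ of this strip against the entropy $r^{-\tau}$ of its position.

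### 4.1 Proof of Theorem 3.1

We randomize the smooth boundary, which hides the exact end of the support, and we randomize the edge on all scales.

**Step 1: two priors.** For $k=m$ or $q$, fix a smooth $b\ge0$, supported in $(-1,1)^k$, whose integer translates sum to one. For each integer $J'\ge1$, periodizing $b(J'\cdot-j)$ gives a partition of unity $(b_{J',j})_j$ on $\mathbb T^k$. At most $2^k$ of its members are nonzero at any point, and their supports have diameter less than $2/J'$.

Take $J=\lceil n^{1/(\beta+m)}\rceil$ and $\delta=c_0\ell^\beta$. Let $\xi_j$ be independent with density $\pi_0(a)=\cos^2(\pi a/2)$ on $[-1,1]$, and set

$$h_\xi:=1+\delta\Big(3+\sum_j\xi_jb_{J,j}\Big).$$

Put $s=r^{1/\alpha}$ and $\gamma=\alpha-\frac12$, so that $q+\frac12\le\gamma<\alpha$. Choose $I$ with $s\le2^{-I}<2s$. With further independent variables $\zeta_{ij}$, uniform on $[-1,1]$, set

$$\psi:=\sum_{i=0}^IA_i\sum_j\zeta_{ij}b_{2^i,j},\qquad A_i:=c_0\,r\,2^{\gamma(I-i)}.$$

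Since $r2^{\alpha I}\le1$, we have

$$\|\psi\|_{C^\alpha}\le C\sum_iA_i2^{\alpha i}\le Cc_0.$$

Fix $c_0$ so small that $\|\psi\|_{C^\alpha}\le1/10$, $\|h_\xi\|_{C^\beta}\le2$ and $16\cdot4^mc_0\le e^{-7}$.

Let $\chi\in C_c^\infty(-1,1)$ take values in $[0,1]$ and equal one near zero. Let $\theta=c_*r^{\beta-1}$, where $c_*$ will be chosen last; the constants $C$ below do not depend on it. With $v=u-\psi(w)\in[-\frac12,\frac12)$, define

$$g_\psi(x):=-\tfrac\theta2\,|v|\,\chi(v/r).$$

This function is supported in $S_\psi$, and

$$-\epsilon\delta\le g_\psi\le0,\qquad \epsilon:=\frac{c_*}{c_0}\Big(\frac r\ell\Big)^\beta\to0.$$

The null prior is $h=h_\xi$ and the alternative prior is $h=h_\xi+g_\psi$, both with uniform densities. The faces $h_\xi\mp\frac\theta2v\chi(v/r)$ are smooth. As $\alpha\ge\beta$, their $C^\beta$ norms are at most $2+Cc_*$. For small $c_*$ the priors therefore live on $\mathcal S$ and $\mathcal K(\theta)$. Each alternative is a smooth manifold with corners with a single convex edge.

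**Step 2: a more informative experiment.** All these domains have volume at least one. A Poisson process of intensity $2n$ on $M_h$ thus supplies $n$ independent uniform samples with probability tending to one. Its restriction to $\{y\le1\}$ is independent of the rest and has a law that does not depend on $h$.

We generate the rest as follows. Let $\mathcal X$ be a Poisson process on $\mathbb T^m$, independent of $h$, with intensity $\lambda=16n\delta$. Note that

$$\lambda(4\ell)^m\le e^{-7}.\tag{2}$$

Put $a(x)=(h(x)-1)/\delta\in[1,4]$. Given $h$ and $\mathcal X$, attach to each $x\in\mathcal X$ an independent mark $Y_x\in[0,8]\cup\{*\}$ with density $\mathsf f_{a(x)}$, where

$$\mathsf f_a(Y)=\tfrac18\mathbf 1\{Y\le a\}\ \text{ for }Y\in[0,8],\qquad \mathsf f_a(*)=1-a/8.$$

The points $(x,1+\delta Y_x)$ with $Y_x\ne*$ form a Poisson process of intensity $2n$ on $M_h\cap\{y>1\}$.

It therefore suffices to show that the two mixture laws of $(\mathcal X,Y)$ have $\chi^2$-divergence tending to zero. We will use the monotonicity property

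$$\mathsf f_a\le e^{a'-a}\,\mathsf f_{a'}\qquad(1\le a\le a'\le4).\tag{3}$$

**Step 3: one cluster.** Join two points of $\mathcal X$ when their distance is less than $2\ell$, and call the connected components *clusters*. Distinct clusters involve disjoint sets of coefficients $\xi_j$. Given $\mathcal X$ and $\psi$, their marks are therefore independent under either prior.

For a cluster $\mathcal C$, let $F$ be the joint density of its marks under the null prior. Let $F_\psi$ be the density under the alternative with edge $\psi$. Both are averaged over $\xi$. Put $\Lambda_{\mathcal C,\psi}=F_\psi/F$, and write $\mathbb E_0$ for null expectation given $\mathcal X$.

**Lemma 4.1.** *We have $\mathbb E_0\Lambda_{\mathcal C,\psi}=1$ and*

$$\mathbb E_0(\Lambda_{\mathcal C,\psi}-1)^2\le C\epsilon^2e^{4|\mathcal C|}.$$

*If $\mathcal C$ misses $S_\psi$, then $\Lambda_{\mathcal C,\psi}=1$.*

**Proof** The last assertion is immediate. Let $N=|\mathcal C|$, and let $\widetilde F$ be the density of the marks for the boundary $h_\xi-\epsilon\delta$. By (3),

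$$e^{-N\epsilon}\widetilde F\le F_\psi\le e^{N\epsilon}F.$$

The second inequality gives absolute continuity, and hence mean one. Together the inequalities give

$$(\Lambda_{\mathcal C,\psi}-1)_+\le N\epsilon e^N,\qquad (1-\Lambda_{\mathcal C,\psi})_+\le N\epsilon+2\Big(1-\sqrt{\widetilde F/F}\Big)_+.$$

Because the $b_{J,j}$ sum to one, $\widetilde F$ is obtained from $F$ by shifting at most $2^mN$ coefficients by $-\epsilon$. Squared Hellinger distance is subadditive over products and decreases under Markov kernels. Since $\sqrt{\pi_0}$ is Lipschitz with compact support,

$$\int\Big(\sqrt{\widetilde F}-\sqrt F\Big)^2\le2^mN\int\Big(\sqrt{\pi_0(a+\epsilon)}-\sqrt{\pi_0(a)}\Big)^2da\le CN\epsilon^2.$$

The variance bound follows. ■

**Step 4: all clusters.** Let $\psi'$ be an independent copy of $\psi$. For a finite set $\mathcal C$, define

$$\phi(\mathcal C):=C\epsilon^2e^{4|\mathcal C|}\,\mathbf 1\{\mathcal C\text{ meets both }S_\psi\text{ and }S_{\psi'}\}.$$

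Conditional independence, Lemma 4.1 and Cauchy–Schwarz give

$$1+\chi^2=\mathbb E_{\psi,\psi',\mathcal X}\prod_{\mathcal C}\mathbb E_0[\Lambda_{\mathcal C,\psi}\Lambda_{\mathcal C,\psi'}]\le\mathbb E_{\psi,\psi',\mathcal X}\prod_{\mathcal C}(1+\phi(\mathcal C)).$$

Expand the last product. Enlarge the sum over $k$ distinct clusters to a sum over $k$ pairwise disjoint connected subsets of $\mathcal X$. The multivariate Mecke equation (Last and Penrose, 2018) says that a sum over $N$-tuples of distinct points of $\mathcal X$ has expectation $\lambda^N$ times the corresponding integral. Hence the $k$-th term has $\mathcal X$-expectation at most $Z^k/k!$, where

$$Z:=\sum_{N\ge1}\frac{\lambda^N}{N!}\int\phi(\{x_1,\dots,x_N\})\,\mathbf 1\{\text{connected}\}\,dx_1\cdots dx_N.$$

Thus $1+\chi^2\le\mathbb E_{\psi,\psi'}e^Z$.

To bound $Z$, write

$$\operatorname{Occ}(\rho):=\big|\{w:|\psi(w)-\psi'(w)|\le\rho\}\big|.$$

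A connected set of $N$ points contains one of $N^{N-2}$ labelled spanning trees. Fix the tree, and fix indices $i,j$ with $x_i\in S_\psi$ and $x_j\in S_{\psi'}$. There are two cases.

- If $i=j$, then $x_i$ ranges over a set of volume at most $2r\operatorname{Occ}(2r)$. The other points contribute a factor $(4\ell)^{m(N-1)}$.
- If $i\ne j$, then $|x_i-x_j|\le2N\ell$. This forces $|\psi-\psi'|\le4dN\ell$ at the $w$-coordinate of $x_i$. The pair therefore ranges over a set of volume at most $(2r)^2(4N\ell)^q\operatorname{Occ}(4dN\ell)$. Deleting one edge of the path from $i$ to $j$ shows that the other points contribute at most $(4\ell)^{m(N-2)}$.

Sum over trees and indices, using $N^N/N!\le e^N$ and (2). With $\rho_1=2r$ and $\rho_N=4dN\ell$ for $N\ge2$, we obtain

$$Z\le C\epsilon^2\ell^{-m}r\sum_{N\ge1}2^{-N}\frac r{\rho_N}\operatorname{Occ}(\rho_N).$$

By (1), $\epsilon^2\ell^{-m}r=(c_*/c_0)^2s^{-q}$. Jensen's inequality with weights $2^{-N}$ now gives

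$$1+\chi^2\le\sup_{\rho\ge r}\ \mathbb E\exp\Big(Cc_*^2\,s^{-q}\,\frac r\rho\operatorname{Occ}(\rho)\Big).\tag{4}$$

**Step 5: the overlap of two edges.**

**Lemma 4.2.** *There is $c_1>0$ such that, for every $\rho\ge r$,*

$$\mathbb E\exp\Big(c_1s^{-q}\frac r\rho\operatorname{Occ}(\rho)\Big)\le1+s^{1/2}.$$

**Proof** Fix distinct points $w_1,\dots,w_k$, and let $E_j$ be the event $|\psi(w_j)-\psi'(w_j)|\le\rho$. Conditioning on everything but the level-zero coefficient of $\psi$ gives

$$\mathbb P(E_1)\le\rho/A_0\le C(\rho/r)s^\gamma.$$

For $j\ge2$, put $\Delta_j=\min_{i<j}|w_i-w_j|$. We claim that

$$\mathbb P(E_1\cap\dots\cap E_j)\le C\frac\rho r\min\{1,(s/\Delta_j)^\gamma\}\,\mathbb P(E_1\cap\dots\cap E_{j-1}).$$

This is trivial if $\Delta_j\le4s$. Otherwise there is a level $i\le I$ with $2^{1-i}\le\Delta_j<2^{2-i}$. Some bump of that level is at least $2^{-q}$ at $w_j$, and it vanishes at all earlier points. Condition on all coefficients except the coefficient of this bump in $\psi$. The earlier events are then determined, while $\psi(w_j)$ is uniform on an interval of length at least $2^{1-q}A_i\ge cr(\Delta_j/s)^\gamma$. This proves the claim.

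Since $\gamma>q$,

$$\int\min\{1,(s/\Delta_j)^\gamma\}\,dw_j\le C(j-1)s^q.$$

Integrating successively in $w_k,\dots,w_1$ yields

$$\mathbb E\Big(\frac r\rho\operatorname{Occ}(\rho)\Big)^k\le C^k(k-1)!\,s^{\gamma+q(k-1)}.$$

With $c_1=1/(2C)$, the exponential series is at most $1+s^{\gamma-q}\le1+s^{1/2}$. ■

Choose $c_*$ so that the constant $Cc_*^2$ in (4) is at most $c_1$. Then $\chi^2\le s^{1/2}\to0$, and Theorem 3.1 follows. ■

### 4.2 Proof of Theorem 3.2

One part of the sample locates the boundary. The other part is counted, with oscillating weights, in a thin layer along each candidate edge.

Let $\nu=n/3$. Draw two independent Poisson$(\nu)$ numbers and use disjoint subsamples of those sizes. Outside an event of vanishing probability, this produces independent Poisson processes $\Pi_1,\Pi_2$ with intensity $\nu p\mathbf 1_{M_h}$. All probability bounds below are uniform over models.

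Take $J=\lfloor n^{1/(\beta+m)}/A\rfloor$, with a constant $A\ge1$ fixed below, and put $\delta=\ell^\beta$. By Kolmogorov and Tikhomirov (1959), for $0<\eta\le1$ the class $\Psi$ has an $\eta$-net $\Psi_\eta\subset\Psi$ in the supremum norm with

$$\log|\Psi_\eta|\le C\eta^{-\tau}.$$

Call $(\psi_0,\psi)\in\Psi_r\times\Psi$ *admissible* if $\|\psi-\psi_0\|_\infty\le r$.

**Step 1: boxes.** Divide $\mathbb T^q$ into $J^q$ cubes $Q$ of side $\ell$, with centers $w_Q$. Let $D_1=qH+3$. The *boxes of* $\psi_0\in\Psi_r$ are

$$B=[(j-D_1)\ell,(j+D_1)\ell]\times Q,\qquad j=\lfloor\psi_0(w_Q)/\ell\rfloor,$$

one for each $Q$. At most $J^m$ different boxes occur in all. Each has two *end cubes* of side $\ell$. For admissible $(\psi_0,\psi)$, the part of $S_\psi$ over $Q$ lies between them.

Divide each box into *cells* of side $\ell/D_2$. By equivalence of norms on polynomials, we can fix $D_2$ so that every polynomial $R$ of degree less than $\beta$ satisfies, on each end cube $E$,

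$$\sup_E|R|\le2\max_{\text{cells }\sigma\subset E}\ \min_\sigma|R|.\tag{5}$$

For the analysis only, define

$$T_B:=\max_{\text{cells }\sigma\subset B}\ \min\{(h(x)-y)/\delta:(x,y)\in\Pi_1,\ x\in\sigma\},$$

with $\min\emptyset=\infty$. The probability of an empty region gives $\mathbb P(T_B>a)\le Ce^{-cAa}$ for $a\le1/(2\delta)$, with $c,C$ independent of $A$. Fix $A$ so that this is at most $\frac18e^{1-a}$ for $a\ge1$.

With probability tending to one, $T_B\le\log^2n$ for all boxes. For fixed $\psi_0$, the $J^q$ variables $T_B$ are independent. Apply Hoeffding's inequality to $\mathbf 1\{T_B>1\}$ and to $(1+\min(T_B,\log^2n))^\beta$. Outside an event of probability $2\exp(-cJ^q/\log^{4\beta}n)$, their averages are at most $1/4$ and $C$ respectively.

Since $J^q/r^{-\tau}=(r/\ell^\alpha)^\tau\ge n^c$, a union bound over $\Psi_r$ is allowed. Thus, with probability tending to one, every $\psi_0\in\Psi_r$ satisfies

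$$J^{-q}\sum_B\mathbf 1\{T_B>1\}\le\tfrac14,\qquad J^{-q}\sum_B(1+T_B)^\beta\le C,\tag{6}$$

where the sums run over its boxes.

**Step 2: polynomial fits.** Choose $C_1$ so that $(C_1-1)\delta$ bounds the Taylor remainder of degree $\beta-1$ on a box, for all functions of $C^\beta$ norm at most $H$.

Call $B$ *fitted* if there is a polynomial $P_B$ of degree less than $\beta$, with $P_B\ge1/4$ on $B$ and $\|P_B\|_{C^\beta(B)}\le2H$, such that

$$\big|\max\{y-P_B(x):(x,y)\in\Pi_1,\ x\in\sigma\}\big|\le C_1\delta\quad\text{for every cell }\sigma\subset B.$$

Here $\max\emptyset=-\infty$. This condition depends only on the data. When it holds, select $P_B$ measurably. For a model in $\mathcal S$, the Taylor polynomial of $h$ shows that every box with $T_B\le1$ is fitted.

**Lemma 4.3.** *Let $B$ be fitted. Suppose that $\|\tilde h\|_{C^\beta}\le H$ and that $\tilde h=h$ on an end cube of $B$. Then, throughout $B$,*

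$$|\partial_u^k(\tilde h-P_B)|\le C_2(1+T_B)\,\delta\ell^{-k},\qquad0\le k\le\beta.$$

**Proof** Each cell contains a point where $h-P_B\ge-C_1\delta$, and a point where $h-P_B\le(C_1+T_B)\delta$. By continuity, it contains a point where $|h-P_B|\le(C_1+T_B)\delta$.

Let $R$ be the Taylor polynomial of $\tilde h$ minus $P_B$. By (5), $|R|\le C(1+T_B)\delta$ on the end cube. Equivalence of norms gives $|\partial_u^kR|\le C(1+T_B)\delta\ell^{-k}$ on $B$. The $k$-th derivative of the Taylor remainder is $O(\delta\ell^{-k})$. ■

**Step 3: the statistic.** Fix a smooth compactly supported $\omega:\mathbb R\to[0,1]$ equal to one on $[-2C_2,2C_2]$. Fix $K\in C_c^\infty(-1,1)$ with

$$\int K(v)v^k\,dv=0\quad(0\le k<\beta),\qquad \int_0^1K(v)v^k\,dv=\mathbf 1\{k=1\}\quad(1\le k<\beta).\tag{7}$$

Such a $K$ exists because the functions $v^k$ and $v_+^k$ involved are linearly independent.

Given $\psi_0$, put $W(x,y)=\omega((y-P_B(x))/\delta)$ when $x$ lies in a fitted box $B$ of $\psi_0$, and $W=0$ otherwise. Define

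$$U(\psi_0,\psi):=\frac1{\nu r^{\beta+1}}\sum_{(x,y)\in\Pi_2}K\Big(\frac{u-\psi(w)}r\Big)W(x,y),\qquad \overline U:=\mathbb E[U\mid\Pi_1].$$

**Lemma 4.4.** *With probability tending to one, $|U-\overline U|\le C$ for all admissible pairs.*

**Proof** Condition on $\Pi_1$. We use Bernstein's inequality for Poisson sums. If a function is bounded by $a$ and vanishes outside a set of intensity mass $\mu$, then its sum deviates from its mean by at most $a(\sqrt{2\mu b}+b)$, with probability at least $1-2e^{-b}$.

For an admissible pair and $k\ge1$, choose $\psi_k\in\Psi_{2^{-k}r}$ within $2^{-k}r$ of $\psi$. The summands for $\psi_k$ and $\psi_{k-1}$ differ by at most $C2^{-k}$. They vanish outside

$$\{|u-\psi_0(w)|\le3r,\ W\ne0\},$$

which has mass at most $\mu:=C\nu r\delta$. There are at most $\exp(C2^{k\tau}r^{-\tau})$ triples $(\psi_0,\psi_{k-1},\psi_k)$.

Apply Bernstein's inequality to each increment with $b_k=C'2^{k\tau}r^{-\tau}$, and to the initial term with $b_0$. For large $C'$, the total failure probability tends to zero. Since $U$ and $\overline U$ are continuous in $\psi$ and $\tau<1$, summing the increments gives

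$$\nu r^{\beta+1}|U-\overline U|\le C\sum_{k\ge0}2^{-k}\big(\sqrt{\mu b_k}+b_k\big)\le C\big(\sqrt{\mu r^{-\tau}}+r^{-\tau}\big).$$

By (1), $\mu\asymp r^{-\tau}(\ell/r)^{2\beta}$ and $\nu r^{\beta+1}\asymp r^{-\tau}(\ell/r)^\beta$. The result follows. ■

**Lemma 4.5.** *Assume (6), and let $(\psi_0,\psi)$ be admissible. For a model in $\mathcal S$, we have $|\overline U|\le C$. For a model in $\mathcal K(\theta)$ with edge $\psi$,*

$$\Big|\overline U-r^{1-\beta}\int_{\mathbb T^q}(Wp)(z_w)\,\Theta(w)\,dw\Big|\le C,$$

*where $z_w=(\psi(w),w,h(\psi(w),w))$.*

**Proof** In the first case, put $h_\pm=h$ and $\Theta=0$. In both cases,

$$\overline U=r^{-\beta}\int_{\mathbb T^q}\int K(v)F(\psi(w)+rv,w)\,dv\,dw,\qquad F(x):=\int_0^{h(x)}Wp\,dy.$$

Unfitted boxes contribute nothing. On a fitted box, $F$ equals $F_\pm$ on the two sides of $\{u=\psi(w)\}$, where

$$F_\pm(x)=\delta\,\Phi\Big(x,\frac{h_\pm(x)-P_B(x)}\delta\Big),\qquad \Phi(x,\zeta):=\int_{-\infty}^\zeta\omega(\eta)\,p(x,P_B(x)+\delta\eta)\,d\eta.$$

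The derivatives of $\Phi$ of order at most $\beta$ are bounded by $C$. Lemma 4.3 and the chain rule give

$$|\partial_u^\beta F_\pm|\le C(1+T_B)^\beta\delta\ell^{-\beta}=C(1+T_B)^\beta.$$

At $u=\psi(w)$ we have $F_+=F_-$ and $\partial_uF_+-\partial_uF_-=(Wp)(z_w)\Theta(w)$. Taylor expansion on each side, together with (7), yields

$$\int K(v)F(\psi(w)+rv,w)\,dv=r\,(Wp)(z_w)\Theta(w)+O\big(r^\beta(1+T_B)^\beta\big).$$

Integrate in $w$ and use (6). ■

**Step 4: the test.** Declare an edge if either of the following holds:

1. Some $\psi_0\in\Psi_r$ has more than half of its boxes unfitted.
2. Some admissible pair has $|U|>C_3$, where $C_3$ exceeds the sum of the constants in Lemmas 4.4 and 4.5.

We work on the event where (6) and Lemma 4.4 hold. For a model in $\mathcal S$, neither condition is met.

Now take a model in $\mathcal K(\theta)$ with edge $\psi$, and choose $\psi_0$ so that $(\psi_0,\psi)$ is admissible. If condition 1 fails, at least a quarter of the boxes of $\psi_0$ are fitted and have $T_B\le1$. In those boxes, Lemma 4.3 gives $W(z_w)=1$. Everywhere else $W\ge0$, and $\Theta$ has constant sign because $\mathbb T^q$ is connected. Hence

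$$|U(\psi_0,\psi)|\ge\frac{\theta\,r^{1-\beta}}{4H}-C_3.$$

Condition 2 is met whenever $\theta>8HC_3r^{\beta-1}$. This proves Theorem 3.2. ■

## 5. Application to the Graph Laplacian and the Index

### 5.1 Proof of Theorem 3.3

We first construct a smooth profile and a kinked profile with the same low-order moments. Choose $G_0\in C_c^\infty(-1,1)$ with $G_0(0)=0$ and $G_0(v)=e^v$ on $[\frac14,\frac12]$. Consider the moments

$$\int v^jG(v)^k\,dv,\qquad j\ge0,\quad k\ge1,\quad j+k\le d.$$

The functions $v^jG_0^{k-1}$ are linearly independent on $[\frac14,\frac12]$. The moment map is therefore a submersion at $G_0$ along some finite-dimensional subspace of $C_c^\infty(\frac14,\frac12)$. By the implicit function theorem, there are $a>0$ and $\eta$ in this subspace such that

$$G_1:=G_0-a|v|\chi(v)+\eta$$

has the same moments as $G_0$. Here $\chi$ is the cutoff of Section 4.1.

Let $c_2$ be small. In this proof, define $r$ by $2ac_2r^{\beta-1}=\vartheta_n$, so that $nr^{2\beta+d-2}\to0$. Set

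$$h_i=1+c_2r^\beta G_i(u/r),\qquad z_0=(0,0,1).$$

The uniform models on $M_{h_0}$ and $M_{h_1}$ belong to $\mathcal S$ and $\mathcal K(\vartheta_n)$. Their volumes are equal and tend to one.

With $t=t_n$, the graph Laplacian is a deterministic multiple of $\sum_i\phi_t(X_i)$, where

$$\phi_t(z):=t^{-1/2}e^{-\operatorname{dist}(z_0,z)^2/t}\big(f(z_0)-f(z)\big).$$

Constants may now depend on $f$. We have $|\phi_t|\le Ce^{-\operatorname{dist}(z_0,\cdot)^2/(2t)}$. Let $\mathcal D$ be the absolute difference of the integrals of $\phi_t$ over the two domains.

If $\sqrt t\le r$, the bound $|h_1-h_0|\le Cr^{\beta-1}|u|$ gives

$$\mathcal D\le Cr^{\beta-1}t^{d/2}.$$

If $\sqrt t\ge r$, expand $\phi_t$ to degree $d-1$ in $(u,y-1)$, with $w$ fixed. The polynomial part contributes nothing, because the moments agree. The remainder is at most $C(r/\sqrt t)^de^{-|w|^2/(2t)}$ on a planar region of area $O(r^{\beta+1})$. Thus

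$$\mathcal D\le Cr^{\beta-1}t^{d/2}(r/\sqrt t)^{d+2}.$$

In both cases, $\mathcal D\le Cr^{\beta-1+d/2}t^{d/4}$.

Both boundaries pass through $z_0$ and have slope $O(r^{\beta-1})$. After rescaling about $z_0$ by $\sqrt t$, both domains converge to the same half-space. Consequently

$$\operatorname{Var}\phi_t(X_1)=(\sigma^2+o(1))\,t^{d/2}$$

under both models, with the same $\sigma$, and $\sigma>0$ because $df(z_0)\ne0$. The summands are bounded and $nt^{d/2}\to\infty$, so Lindeberg's theorem applies to both sums. Their means differ, in units of their standard deviation, by at most

$$C\sqrt n\,t^{-d/4}\,\mathcal D\le C\sqrt{nr^{2\beta+d-2}}\to0.$$

Their distribution functions therefore differ uniformly by $o(1)$. ■

### 5.2 Higher indices and Euclidean domains

Let $2\le k\le d$, and cut open $k-2$ of the circles in the variable $w$. The examples of Section 4.1 become manifolds with corners of index $k-1$ and $k$, and the law of the sample is unchanged. Thus no estimator can reliably separate any two consecutive positive indices once one dihedral angle is allowed to be within $c\theta_n$ of flat.

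The cylinder $\mathbb T^{d-1}\times[0,2]$ also embeds in $\mathbb R^d$, as a collar of a hypersurface. A fixed embedding carries the examples to solid Euclidean domains with smooth positive densities, and it changes angles by bounded factors. The lower bound therefore holds for those domains too.

For $C^2$ faces, the scales compare as follows.

| $d$ | $\alpha$ | Barrier for the score at one point | Estimation of the normal, up to logarithms | Detection threshold |
|---|---|---|---|---|
| 3 | 2 | $n^{-1/5}$ | $n^{-1/4}$ | $n^{-3/11}$ |
| 4 | 3 | $n^{-1/6}$ | $n^{-1/5}$ | $n^{-21/85}$ |
| 10 | 9 | $n^{-1/12}$ | $n^{-1/11}$ | $n^{-117/583}$ |

## 6. Historical Context and Outlook

Belkin et al. (2012) identified the $t^{-1/2}$ behavior of the graph Laplacian at boundaries, intersections and edges. Pal and Tewodrose (2025a,b) extended it to manifolds with kinks and raised the question of index estimation. Andersson and Avelin (2023) built tests for intersections from the graph Laplacian of linear functions.

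The subgraph model is the boundary fragment model of Korostelev and Tsybakov (1993). For $C^2$ boundaries, Aamari et al. (2023) obtained nearly minimax Hausdorff rates and estimated normals to accuracy $(\log n/n)^{1/(d+1)}$. The closest testing results are those of Gayraud (2001) and Reiß and Wahl (2019), who test one specified boundary against alternatives separated from it in an integral norm. Here the null hypothesis contains every boundary in a $C^\beta$ ball, and the alternative differs from it along an unknown edge. We know of no earlier detection threshold for this problem.

Several ingredients come from elsewhere. Counting points near a data-driven envelope, to estimate a functional faster than the boundary itself, appears in Reiß and Selk (2017) and Reiß and Wahl (2019). Kernels with vanishing moments are standard for kinks in one-dimensional regression (Cheng and Raimondo, 2008). Scanning over smooth curves is studied by Arias-Castro et al. (2006). Bounding a $\chi^2$-divergence by the overlap of two random paths follows Arias-Castro et al. (2008), and Lemma 4.2 is a local nondeterminism argument in the spirit of Berman (1973). The censored experiment and the cluster estimate of Section 4.1 make that overlap method work when the support itself varies.

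The following questions remain open:

- determining the threshold for rougher edges, with $\alpha\le d-2$;
- attaining $\theta_n$ without knowing the graph coordinates or the smoothness bounds;
- finding a polynomial-time test, since ours searches an exponentially large net;
- and deciding how much is gained by combining graph Laplacian scores at many points, which Theorem 3.3 does not cover.
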